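# Exact graphical rules for the size of selection bias when attributable fractions are bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Mathur and Shpitser split selection bias into internal and net-external components and gave, for each, a graphical rule under which it vanishes. We determine how large each component can be when its rule fails. The sensitivity parameters are bounds on population attributable fractions, one per variable. Ancestors of the conditioned variables are unrestricted, as is the probability of selection. We assume finite-valued variables, an outcome in [0,1], and covariates unaffected by treatment or selection. In every causal graph, the worst-case bias of each kind in a treatment arm then equals a network reliability: the probability that the rule fails after the arrows into certain variables are deleted at random. The equality holds at all effect sizes. If the outcome affects neither selection nor the covariates, and selection does not affect the outcome, we also obtain sharp bounds for every strictly positive observed outcome distribution, and a sharp one-sided risk-ratio bound that extends the bounding factor behind the E-value. In a randomized study with independent errors, where treatment directly affects both selection and outcome, the worst-case bias for the effect in the factual selected sample is exactly half that for the general-population effect.

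**Key words:** attributable fraction; E-value; network reliability; selection bias; sensitivity analysis; single-world intervention graphs.

## Introduction

An analysis of a selected sample can miss the average treatment effect (ATE) in the general population for two reasons. The treated and untreated members of the sample may not be comparable, and the sample may not represent the population. Building on Lu et al,² Mathur and Shpitser¹ made this distinction precise even when treatment affects selection. Each of their two biases vanishes under its own d-separation rule.

In a realistic graph these rules often fail, and the investigator then needs to know how much bias is possible. For particular structures, there are answers. Ding and VanderWeele's bounding factor,³ which underlies the E-value,⁴ and Smith and VanderWeele's selection bounds⁵ treat all unmeasured causes as one variable. Formulas for collider bias cover specific graphs with binary variables.⁶˒⁷ Other approaches limit the proportion of individuals for whom an assumption is violated.⁸˒⁹

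For general graphs, the closest work comes from other fields. Boerlage¹⁰ bounded associations in binary networks by combining link strengths along paths, and Leonelli et al¹¹ developed edge strengths based on total variation. Evans and Schulman,¹² Polyanskiy and Wu,¹³ and Makur and Singh¹⁴ bounded the influence of a source on its descendants by path sums or percolation probabilities. Those percolation bounds follow the arrows forward. Selection bias also travels backward, from selection to its causes, and conditioning can make a weak arrow behave like a strong one.

In this paper we give an exact answer for every graph, under bounds on attributable fractions. Each graphical rule becomes a sharp numerical bound when it is applied to a randomly cut graph. A simple criterion determines which variables may be cut. We then treat the ATE in the factual selected sample, which involves two counterfactual worlds, and derive sharp bounds given the observed outcomes.

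The forward half of our argument is the known percolation argument,¹³˒¹⁴ and the device of substituting independent copies of variables also appears in Janzing et al.¹⁵ To our knowledge, the backward half, the matching constructions, and the resulting sharp bounds are new. All proofs are in the Appendices.

## Setting and notation

We consider a binary treatment $A$, a binary selection indicator $R$, an outcome $Y\in[0,1]$, and covariates $Z$ that are affected by neither $A$ nor $R$. They belong to a directed acyclic graph that may contain any number of unmeasured variables. Each variable takes finitely many values, with no limit on their number. We assume a nonparametric structural equation model with independent errors, and that all conditioning events have positive probability.

We write $V(a)$ for the value of $V$ under the intervention $A=a$. A node counts as its own ancestor, and its other ancestors are *proper*. A *root* is a node without parents.

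### Estimands of interest

Within a stratum $Z=z$, the general-population ATE, the ATE in the factual selected sample, and the net treatment difference are¹

$$
\begin{aligned}
\delta&=E[Y(1)-Y(0)\mid z],\\
\delta_R&=E[Y(1)-Y(0)\mid R=1,z],\\
\delta_{R(a)}&=E[Y(1)\mid R(1)=1,z]-E[Y(0)\mid R(0)=1,z].
\end{aligned}
$$

A selected-sample analysis estimates

$$\Delta_R=E[Y\mid A=1,R=1,z]-E[Y\mid A=0,R=1,z].$$

### Decomposing the bias by treatment arm

The internal bias is $B_{\rm int}=\Delta_R-\delta_{R(a)}$, and the net-external bias is $B_{\rm net}=\delta_{R(a)}-\delta$. Each is a difference $b(1)-b(0)$ of arm-specific biases:

$$
\begin{aligned}
b_{\rm int}(a)&=E[Y(a)\mid A=a,R(a)=1,z]-E[Y(a)\mid R(a)=1,z],\\
b_{\rm net}(a)&=E[Y(a)\mid R(a)=1,z]-E[Y(a)\mid z].
\end{aligned}
$$

Both compare a group $X=1$ with a *reference population* $K=k$ that contains it (Table 1). Both vanish if $K$ d-separates $X$ from $Y(a)$ in the single-world intervention template (SWIT).¹˒¹⁶ We call this separation "the rule."

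**Table 1.** The two comparisons.

| Bias | Group $X=1$ | Reference population $K=k$ | Rule |
|---|---|---|---|
| Internal | $A=a$ | $R(a)=1,\ Z=z$ | C1: $Y(a)\perp A\mid R(a),Z$ |
| Net-external | $R(a)=1$ | $Z=z$ | C2: $Y(a)\perp R(a)\mid Z$ |

When discussing either comparison, we drop the label $(a)$ and let $P$ and $E$ refer to the reference population. The bias is then $E[Y\mid X=1]-E[Y]$.

## Selection bias and randomly cut graphs

### The reduced graph

The *reduced graph* is obtained from the SWIT in two steps.

1. Delete the fixed node $a$ and all arrows out of $K$.
2. Consider the subgraph on the ancestors of $K$. Merge each of its connected components into one node, called a *block*.

Blocks are roots, and $X$ never lies in a block. The rule fails exactly when $X$ and $Y$ have a common ancestor in the reduced graph (Lemma 1). Unless stated otherwise, graphical terms now refer to this graph.

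### Sensitivity parameters

For each non-root $V$, the investigator chooses $p_V\in(0,1]$ such that, in both arms,

$$P(V=v\mid \mathrm{pa})\ \ge\ (1-p_V)\,P(V=v)\tag{AF}$$

for all values $v$ and all parent values $\mathrm{pa}$. The left side is the causal mechanism of $V$.

Thus $p_V$ bounds a population attributable fraction: no setting of the direct causes of $V$ would remove more than a fraction $p_V$ of the occurrences of any value. For example, $p_R=0.3$ implies that no combination of direct causes has a selection rate below 70% of the overall rate. Choosing $p_V=1$ imposes nothing.

Roots, including everything inside a block, are unrestricted. We assume neither monotonicity nor absence of interaction. The two comparisons have different reference populations, so each has its own parameters. A model is *admissible* for a comparison if it satisfies (AF).

### Gateways

A non-root ancestor $V$ of $X$ is a **gateway of $X$** if every directed path from a proper ancestor of $V$ to $X$ passes through $V$. In particular, $X$ is its own gateway unless it is a root.

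To *cut* a variable is to delete all arrows into it. Independently declare each non-root $V$ to be *on* with probability $p_V$ and *off* otherwise. Cut every off variable that is either a gateway of $X$ or a non-ancestor of $X$. Let $D$ be the event that the rule holds in the resulting graph, and define

$$\rho=1-\Pr(D).$$

Ancestors of $X$ that are not gateways are never cut, however small their attributable fractions.

## Graphical rules for the size of selection bias

**Theorem 1.** For every graph, every choice of the $p_V$, and either comparison,

$$\sup\ \bigl|E[Y\mid X=1]-E[Y]\bigr|=\rho,$$

where the supremum is over admissible models.

Because all $p_V$ are positive, $\rho=0$ exactly when the rule holds in the uncut graph. The original rules therefore correspond to the case $\rho=0$.

Let $\rho_1$ and $\rho_2$ be the values of $\rho$ for C1 and C2. Theorem 1 says that these are the worst-case values of $|b_{\rm int}(a)|$ and $|b_{\rm net}(a)|$. The next result concerns contrasts between arms. "Sharp" means that the bound equals the supremum over admissible models.

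**Theorem 2.**

(a) For the internal comparison, $\rho_1\le\sup|B_{\rm int}|\le2\rho_1$. If $A$ does not affect $R$, the supremum equals $\rho_1$.

(b) For the net-external comparison, $|B_{\rm net}|\le2\rho_2$. This is sharp if the causal graph contains $A\to Y$.

(c) Suppose $Z$ d-separates $A$ from $\{R(a),Y(a)\}$ in the SWIT, as in a randomized study. Then every model admissible for the net-external comparison satisfies

$$\Delta_R=\delta_{R(a)},\qquad|\Delta_R-\delta_R|\le\rho_2,\qquad|\Delta_R-\delta|\le2\rho_2 .$$

The bound for $\delta_R$ is sharp if the graph contains $A\to R$. The bound for $\delta$ is sharp if it contains $A\to Y$.

Although $\delta_R$ involves the joint distribution of $Y(a)$ and $R(1-a)$, part (c) needs no sensitivity parameter for that joint distribution.

## Sharp bounds given the observed outcomes

Theorem 1 takes the worst case over all possible data. We now ask which distributions $\mu$ of $Y$ in the reference population are compatible with a given distribution $q$ in the group $X=1$. We use the condition

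$$X\text{ is not an ancestor of }Y,\text{ and }Y\text{ is not an ancestor of }X\text{ or }K,\text{ in the SWIT.}\tag{N}$$

The answer depends on how much the causes of $Y$ can reveal about which variables are on. To quantify this, give each node a *record*, proceeding in topological order.

- The record of a root is a serial number drawn uniformly from $(0,1)$.
- For a non-root $V$, form a list consisting of a fresh serial number and the records of its parents. If $V$ is on, this list is its record. If $V$ is off, its record is the corresponding list from a separate, independent run of the construction.

The record of $Y$ contains one serial number for each directed path ending at $Y$. Its *pattern* states which of these numbers are equal. Define

$$\Lambda=\Pr(D\mid\text{pattern of the record of }Y).$$

This variable takes finitely many values and has mean $1-\rho$. Its distribution depends only on the graph and the $p_V$, and can be found by finite enumeration.

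**Theorem 3.** Assume (N) and fix a finite set of outcome values. A pair $(\mu,q)$ is a limit of pairs arising from admissible models if and only if $\Lambda$ can be coupled with a variable $Y\sim\mu$ so that

$$q(y)\ \ge\ E[\Lambda\,1\{Y=y\}]\quad\text{for all }y.\tag{1}$$

If $q$ is strictly positive, the approximating models can be chosen to reproduce $q$ exactly. For a binary outcome, with $\mu$ and $q$ denoting risks, the condition is

$$L(\mu)\le q\le1-L(1-\mu),$$

where $L(t)$ is the integral of the quantile function of $\Lambda$ from $0$ to $t$.

The ratio scale has a rule of its own. Cut an off variable only if it is a gateway of $X$ that is not an ancestor of $Y$, or a gateway of $Y$ that is not an ancestor of $X$. Let $\rho^*$ be the probability that the rule then fails. Fewer variables can be cut, so $\rho^*\ge\rho$.

**Theorem 4.** Every admissible model satisfies

$$P(Y=y\mid X=1)\ \ge\ (1-\rho^*)\,P(Y=y)\quad\text{for all }y.$$

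Under (N), the constant $1-\rho^*$ cannot be increased.

For the graph $X\leftarrow U\to Y$, we have $\rho^*=p_Xp_Y$. Writing $p_V=1-1/\mathrm{RR}_V$ gives

$$\frac1{1-\rho^*}=\frac{\mathrm{RR}_X\,\mathrm{RR}_Y}{\mathrm{RR}_X+\mathrm{RR}_Y-1}.$$

This is the bounding factor of Ding and VanderWeele.³ Its form is that of the reliability formula for two components in series.

If (N) holds and $\rho^*=\rho<1$, Theorems 3 and 4 force $\Lambda\ge1-\rho$, so $\Lambda$ is constant. The sharp bounds on a risk are then those of Horowitz and Manski for contaminated samples,¹⁷ truncated to $[0,1]$:

$$\frac{q-\rho}{1-\rho}\le\mu\le\frac{q}{1-\rho}.\tag{2}$$

## Examples

### Employee sick days

In Mathur and Shpitser's workplace example, a program $A$ and a chronic condition $V$ each affect both retention $R$ and sickness absence $Y$. Here $\rho_1=0$ and $\rho_2=\rho^*=p_Rp_Y$.

Suppose, hypothetically, that $p_R=0.3$ and $p_Y=0.2$, so that $\rho_2=0.06$. Suppose the observed risks of a long absence are 0.20 with the program and 0.35 without it. The net treatment difference is $-0.15$. Theorem 2 places $\delta_R$ in $[-0.21,-0.09]$ and $\delta$ in $[-0.27,-0.03]$. Applying (2) in each arm narrows the latter interval to about $[-0.223,-0.096]$.

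### COVID-19 vaccination

In their vaccination example, the path $A\leftarrow V\to R\leftarrow W\to Y$ violates C1. For the internal comparison, $V$, $W$, and $R$ form one block. Hence $\rho_1=p_Ap_Y$, with both fractions defined among tested individuals. Vaccination does not affect testing in this example, so $\rho_1$ is also the exact worst-case bias for the ATE among the tested.

### Parallel paths to selection versus parallel paths to the outcome

Table 2 shows that the two sides of an open path behave differently.

**Table 2.** Worst-case net-external bias in one arm, with no covariates.

| Graph | $\rho$ | $\rho^*$ |
|---|---|---|
| $R\leftarrow U\to Y$ | $p_Rp_Y$ | $p_Rp_Y$ |
| $R\leftarrow V\leftarrow U\to Y$ | $p_Rp_Vp_Y$ | $p_Rp_Vp_Y$ |
| Row 2 with $U\to V'\to R$ added | $p_Rp_Y$ | $p_Rp_Y$ |
| $R\leftarrow U\to W\to Y$ and $U\to W'\to Y$ | $p_Rp_Y(p_W+p_{W'}-p_Wp_{W'})$ | $p_Rp_Y$ |

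In row 4, two weak routes to the outcome produce little bias on the difference scale. In row 3, two arbitrarily weak routes to selection permit as much bias as a direct arrow.

To see why, let $V$ and $V'$ be two rare signs of a rare condition $U$. Either sign alone usually has some other explanation, but the two together almost always indicate $U$. A study that requires both signs therefore selects on $U$. Adding up the strengths of the two paths can understate the bias by an arbitrarily large factor.

## Additional results

The mechanism in row 3 requires selection to be rare. If the size of the group is known, the non-gateways give some protection. Let $\rho_0$ be the probability that the rule fails when *all* off variables are cut.

**Proposition 1.** Every admissible model satisfies $|E[Y\mid X=1]-E[Y]|\le\rho_0/P(X=1)$.

One can estimate $\rho$ by repeatedly cutting the graph and checking d-separation. Exact evaluation is difficult in general.

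**Proposition 2.** Computing the worst-case value of $|b_{\rm net}(a)|$ is #P-hard, even when every $p_V$ is $1/2$ or $1$.

Finally, the bound for $\delta_R$ needs independent errors, and single-world independences do not suffice. Take $R\leftarrow A\to Y$ with $A$ randomized, so that $\rho_2=0$. Let $R(0)$ and $R(1)$ be independent Bernoulli($\varepsilon$) variables, and set $Y(1)=R(0)$ and $Y(0)=1-R(1)$. Then $Y(a)$ is independent of $R(a)$ in each arm, yet $\Delta_R=2\varepsilon-1$ and $\delta_R=\varepsilon$.

## Discussion

Under bounds on attributable fractions, the rules that detect internal and net-external bias also measure them. The worst-case bias in an arm is the probability that the relevant rule fails in a randomly cut graph. The result also indicates which sensitivity parameters are worth eliciting. For net-external bias, fractions for causes of selection lower the worst case only at gateways.

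Sharpness is relative to the stated model. The worst cases are approached as the group $X=1$ becomes rare, so a known selection rate or upper bounds on risk ratios may give narrower intervals. We have not restricted mechanisms inside blocks, and for internal bias these include all causes of selection. Theorem 3 uses only the outcome distribution, and other measured variables could add information. The exact worst case for the contrast $B_{\rm int}$ under treatment-affected selection is determined here only within a factor of 2.

## Appendix S1. Three lemmas

**Lemma 1.**

(i) Under $P$, the errors belonging to different nodes of the reduced graph are independent. Errors outside blocks keep their original distributions.

(ii) Assign to each block a distribution on a finite set of labels. The mechanisms inside blocks can be chosen so that, under $P$, all members of a block outside $K$ equal one label with the assigned distribution.

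(iii) After any set of non-roots is cut, the rule fails if and only if $X$ and $Y$ have a common ancestor.

*Proof.* (i) The event $K=k$ occurs exactly when, in each block, the structural equations return $k$ after $k$ is substituted for parents in $K$. These events involve disjoint sets of errors.

(ii) Ignore blocks lying entirely within $K$, which have no children. In any other block, let one parentless member draw a label from the assigned distribution, and let the other parentless members draw uniformly. Each remaining member outside $K$ copies its parents if they agree on a label, and otherwise takes a special failure value. Each member of $K$ takes its value in $k$ exactly when its parents agree on a label.

Every member leads to $K$, and the block is connected. So $K=k$ holds exactly when all labels agree, and the common label then has the assigned distribution. Children outside the block can treat the failure value as some fixed label.

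(iii) An open path without colliders gives a common ancestor. On any other open path, the section from the first collider to the last consists of ancestors of $K$, and so lies in one block. Each remaining section runs against the arrows, staying in that block, and then along the arrows to an endpoint. The block is therefore a common ancestor.

For the converse we use the moralization criterion:¹⁸ $X$ and $Y$ are d-connected given $K$ exactly when a path avoiding $K$ joins them in the moral graph of the ancestors of $\{X,Y\}\cup K$. Deleting arrows out of $K$ does not affect d-connection. After this deletion, the members of a block outside $K$ are connected in the moral graph without using $K$. A common ancestor therefore gives the required path. ∎

**Switches.** Let $m_V$ be the distribution of $V$ under $P$. By (AF), there is a probability kernel $k_V$ with

$$P(v\mid\mathrm{pa})=(1-p_V)m_V(v)+p_Vk_V(v\mid\mathrm{pa}).$$

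Averaging over the parents gives

$$\sum_{\mathrm{pa}}k_V(v\mid\mathrm{pa})P(\mathrm{pa})=m_V(v).\tag{3}$$

Attach a switch to each non-root. Given all errors, the switches are independent, and $V$ is off with probability $(1-p_V)m_V(V)/P(V\mid\mathrm{pa})$. Conditional on the errors and switches of the nodes preceding $V$ in any topological order,

$$\Pr(\text{off},V=v)=(1-p_V)m_V(v),\qquad\Pr(\text{on},V=v)=p_Vk_V(v\mid\mathrm{pa}).\tag{4}$$

Thus the switches are independent, with the probabilities used to define $\rho$. Conditioning on some switches replaces the corresponding mechanisms by $m_V$ or $k_V$. By (3), the switch of $V$ is independent of the value of $V$.

Write $\mathrm{An}(X)$ for the ancestors of $X$. For a set $\mathcal S$ of gateways of $X$, define the *cluster* $C$ as the set of ancestors of $X$ after the off members of $\mathcal S$ are cut. By the definition of a gateway, $\mathrm{An}(X)\setminus C$ consists of the proper ancestors of the off members of $\mathcal S$. In particular, it is closed under taking ancestors.

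**Lemma 2.** (i) $C$ is independent of $X$. (ii) Given $C=c$ and $X=x$, the errors of $\mathrm{An}(X)\setminus c$ have the same joint distribution as under $P$.

*Proof.* (i) Reveal the switches in $\mathcal S$ in reverse topological order, skipping nodes already known to be outside $C$. The revealed switches determine $C$.

When $V$ is reached, the switches revealed so far belong to later nodes. The value of $V$ is therefore still independent of its switch. Since $V$ is a gateway, its proper ancestors influence $X$ only through $V$. So, given the value of $V$ and the revealed switches, $X$ is independent of the switch of $V$. Each revelation therefore leaves the distribution of $X$ unchanged.

(ii) The event $C=c$ specifies the switches in $\mathcal S\cap c$. The only members of $c$ with parents outside $c$ are the off members of $\mathcal S$. Condition on the errors of $\mathrm{An}(X)\setminus c$. By (4), the probability that $C=c$ and that the variables in $c$ take given values is a product of factors, none of which involves those errors. ∎

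**Lemma 3.** There is a measure $\sigma$ of total mass $1-\rho$ such that

$$\Pr(Y=y,\,D\mid X=x)=\sigma(y)\quad\text{for all }x,y.$$

In the net-external comparison with $Y=Y(a)$, the same $\sigma$ serves for $X=R(a')$, for both values of $a'$. Here the switches of $\mathrm{An}(X)$ are attached in arm $a'$, and the other switches in arm $a$.

*Proof.* Take $\mathcal S$ to be all gateways of $X$. For a fixed $c$, let $D_c$ be the event that there is no directed path from $c$ to $Y$ whose nodes after the first are all on and outside $\mathrm{An}(X)$. Paths of length zero count.

If $C=c$, then $D$ occurs exactly when $D_c$ does. Indeed, such a path gives a common ancestor in the cut graph. Conversely, take a directed path in the cut graph from a node of $c$ to $Y$. Its last node in $\mathrm{An}(X)$ lies in $c$, because $\mathrm{An}(X)\setminus c$ is closed under taking ancestors. The rest of the path violates $D_c$.

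Now condition on all errors and switches of $\mathrm{An}(X)$. Explore backward from $Y$ through on nodes outside $\mathrm{An}(X)$. On $D_c$, the exploration stops only at off nodes, at roots outside $\mathrm{An}(X)$, and at nodes of $\mathrm{An}(X)\setminus c$. By (4), the conditional probability of $\{Y=y\}\cap D_c$ is therefore a function $h_{c,y}$ of the values of $\mathrm{An}(X)\setminus c$ in the arm of $Y$.

Those values depend only on the errors of $\mathrm{An}(X)\setminus c$. Lemma 2, applied in the arm of $X$, gives

$$\Pr(Y=y,D\mid X=x)=\sum_c\Pr(C=c)\,E[h_{c,y}].$$

The right side depends on neither $x$ nor $a'$, and its sum over $y$ is $\Pr(D)=1-\rho$. ∎

## Appendix S2. Proofs of Theorems 1 and 2

### Proof of Theorem 1

By Lemma 3, the distribution of $Y$ given $X=1$ and its marginal distribution both dominate $\sigma$. Since $Y\in[0,1]$, their means differ by at most $\rho$.

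For the reverse inequality, we construct a model in which all nodes of the reduced graph are binary. Each root equals 1 with probability $\varepsilon$. For blocks this is possible by Lemma 1(ii). No mechanism depends on $a$.

*Ancestors of $X$.* A non-root $V\in\mathrm{An}(X)$ is on with probability $p_V$. When on, it equals the product of its parents. When off, it is an independent draw from the distribution of that product. This distribution is then also the marginal distribution of $V$, so (AF) and (4) hold.

Explore backward from $X$, stopping at roots and at off nodes. Call these stopping nodes *ends*. We have $X=1$ exactly when every end equals 1, and then every explored node equals 1. For a possible exploration $\omega$,

$$\Pr(\omega,\,X=1)=\Pr(\omega)\prod_{V\text{ an end of }\omega}m_V(1),\tag{5}$$

where $\Pr(\omega)$ does not depend on $\varepsilon$.

Let $r(V)$ be the set of roots that are ancestors of $V$. We claim that $m_V(1)$ has exact order $\varepsilon^{|r(V)|}$. Proceed by induction, applying (5) to $V$ with $V$ on. The root sets of the ends always cover $r(V)$, which gives the upper bound. The exploration with every node on has positive probability and gives the lower bound.

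Suppose that an exploration from $X$ has an off end $V$ that is not a gateway. Then some root $s\in r(V)$ has a directed path to $X$ that avoids $V$. Follow this path backward from $X$ to its first end $V'$. We have $V'\ne V$ and $s\in r(V')$. The root $s$ is thus counted twice in (5), which is $O(\varepsilon^{|r(X)|+1})$.

It follows that, given $X=1$, all off ends are gateways with probability $1-O(\varepsilon)$. In that event, the explored set is the cluster $C$ for the set of all gateways, and all of $C$ equals 1. By Lemma 2, conditioning on $X=1$ does not change the distribution of $C$.

*Other non-roots.* Let $V=1$ with probability $p_V$ if some parent equals 1, and with probability $\eta_V$ otherwise. Choose the $\eta_V$ in topological order so that $\eta_V\to0$ as $\varepsilon\to0$, and so that $\eta_V$ is at least the probability that some parent equals 1. For small $\varepsilon$ we have $\eta_V\le p_V$ and $P(V=1)\le(1+p_V)\eta_V$. Hence

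$$P(V=0\mid\mathrm{pa})\ge1-p_V,\qquad P(V=1\mid\mathrm{pa})\ge\eta_V\ge(1-p_V)P(V=1),$$

and (AF) holds.

These nodes pass on a 1 independently with probabilities $p_V$. By the description of $D$ in Lemma 3, $P(Y=1\mid X=1)\ge\rho-O(\varepsilon)$. Meanwhile $P(Y=1)\to0$. ∎

### Proof of Theorem 2

(a) The upper bound follows from Theorem 1. In the model just constructed, with $X=A$, we have $\delta_{R(a)}=0$ and $\Delta_R\to\rho_1$. This gives the lower bound.

If $A$ does not affect $R$, put $\pi=\Pr(A=1\mid R=1,z)$. By Lemma 3, the means of $Y(a)$ among selected individuals with $A=1$ and with $A=0$ differ by at most $\rho_1$. Hence $|b_{\rm int}(1)|\le(1-\pi)\rho_1$ and $|b_{\rm int}(0)|\le\pi\rho_1$.

(b) The bound follows from Theorem 1. If $A\to Y$, use the same construction with $X=R$, but in arm 0 report the outcome states 0 and 1 as $1-\varepsilon$ and $\varepsilon$. Any children of $Y$ can recover the state from the reported value. Then $b_{\rm net}(1)\to\rho_2$ and $b_{\rm net}(0)\to-\rho_2$.

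(c) By the argument of Lemma 1(iii), $A$ shares no ancestor with $R$ or $Y$. Given $z$, it is therefore independent of $(R(0),R(1),Y(0),Y(1))$. Put

$$\nu_{aa'}=E[Y(a)\mid R(a')=1,z],\qquad\pi_{a'}=\Pr(A=a'\mid R=1,z).$$

Then $\Delta_R=\nu_{11}-\nu_{00}=\delta_{R(a)}$, so the claims about $\delta$ follow from (b). Also $\delta_R=\sum_{a'}\pi_{a'}(\nu_{1a'}-\nu_{0a'})$, which gives

$$\Delta_R-\delta_R=\pi_0(\nu_{11}-\nu_{10})+\pi_1(\nu_{01}-\nu_{00}).$$

By Lemma 3, the distributions of $Y(a)$ given $R(0)=1$ and given $R(1)=1$ dominate the same measure of mass $1-\rho_2$. Each difference in parentheses is thus at most $\rho_2$ in absolute value.

If $A\to R$, use the construction of Theorem 1 in arm 1. Let $R(0)$ be a separate, independent coin with the same probability as $R(1)$, and choose the $\eta_V$ to meet their requirement in both arms. The model is admissible, with $\nu_{11}\to\rho_2$ and $\nu_{10}=E[Y(1)\mid z]\to0$. Letting $\Pr(A=1\mid z)\to0$ gives $\pi_0\to1$. ∎

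## Appendix S3. Proofs of Theorems 3 and 4

Call a record *consistent* if, for each node $U$, all paths starting at $U$ carry the same serial number.

**Lemma 4.** Almost surely, if the record of $X$ is consistent, it contains the record of every node in the cluster formed using all gateways of $X$.

*Proof.* Explore backward from $X$ through on nodes. The record of $X$ contains the record of each explored node. Suppose an explored node $V$ is off and is not a gateway. Some proper ancestor $U$ of $V$ has a path to $X$ that avoids $V$. It also has a path that reaches $V$ and then follows the exploration to $X$. The serial number on the second path comes from the separate run used for $V$, and the number on the first path does not. They almost surely differ.

For a consistent record, all explored off nodes are therefore gateways, and the explored set is the cluster. ∎

We will use models in which variables are their own records. Such models satisfy (AF) and (4), because the record of an off node is an independent draw from its marginal distribution. The same holds for possibly randomized functions of a record. Under (N), we may replace the records of $X$ and $Y$ by such functions without affecting any other ancestor of either. Variables that are ancestors of neither are made constant or independent of everything else.

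To obtain finite-valued models, round serial numbers to $N$ equally likely levels and apply Lemma 1(ii). Admissibility is preserved exactly, and patterns change with probability $O(1/N)$. In each construction below, $P(X=1)$ and any other probability that we divide by are bounded below independently of $N$. We can therefore compute with continuous serial numbers and let $N\to\infty$ first.

### Proof of Theorem 3

*Necessity.* Every admissible model can be realized with each variable a function of its record. For a root, use the serial number to generate its distribution. For a non-root $V$, evaluate the parent records listed in its record, and use its serial number to draw from $k_V$.

We check (4) by induction in topological order. If $V$ is on, it follows $k_V$ given its actual parents. If it is off, it follows $k_V$ given an independent copy of its parents, and so has distribution $m_V$ by (3).

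Given all switches in all runs, the distinct serial numbers in the record of $Y$ are independent and uniform. The record thus depends on the switches only through its pattern, and $\Pr(D\mid\text{record of }Y)=\Lambda$. By Lemma 3,

$$q(y)\ge\Pr(Y=y,D\mid X=1)=\Pr(Y=y,D)=E[\Lambda1\{Y=y\}].$$

The set of pairs admitting such a coupling is compact, so (1) also holds for limits.

*Sufficiency.* Let $\kappa(y\mid\Lambda)$ describe a coupling that satisfies (1). Then

$$q(y)=E[\Lambda\,\kappa(y\mid\Lambda)]+\rho\,\nu(y)$$

for some probability distribution $\nu$. Let $X=1$ exactly when its record is consistent and all its serial numbers are below $\varepsilon$. Draw $Y$ from $\nu$ if its record contains a serial number below $\varepsilon$, and from $\kappa(\cdot\mid\Lambda)$ otherwise.

The first case has marginal probability $O(\varepsilon)$, so the distribution of $Y$ tends to $\mu$. Now condition on $X=1$.

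- By Lemma 3, the event $D$ contributes $E[\Lambda\kappa(y\mid\Lambda)]+O(\varepsilon)$ to the probability that $Y=y$.
- The complement of $D$ has probability $\rho$. On it, the record of $Y$ contains the record of a node in the cluster of $X$. By Lemma 4, that record has serial numbers below $\varepsilon$, so $Y$ is drawn from $\nu$.

The conditional distribution $q_\varepsilon$ therefore tends to $q$.

If $q$ is strictly positive, fix a small $t>0$. For small $\varepsilon$, the vector $\{q-(1-t)q_\varepsilon\}/t$ is a probability distribution. Replace $Y$, with probability $t$, by an independent draw from it. This preserves (AF), reproduces $q$ exactly, and moves the marginal distribution by at most $t$ in total variation.

*Binary outcomes.* As the coupling varies, $s=E[\Lambda Y]$ ranges over $[L(\mu),\,1-\rho-L(1-\mu)]$. Condition (1) reads $q-\rho\le s\le q$. These intervals meet exactly when $L(\mu)\le q\le1-L(1-\mu)$. ∎

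### Proof of Theorem 4

Let $C$ be the cluster of $X$ formed using its gateways outside $\mathrm{An}(Y)$. Let $C'$ be the cluster of $Y$ formed using its gateways outside $\mathrm{An}(X)$. Then $\Pr(C\cap C'=\emptyset)=1-\rho^*$.

Condition on the switches that determine $C$ and $C'$, revealed as in Lemma 2. Those for $C'$ belong to non-ancestors of $X$, and vice versa. So $X$ and $Y$ keep their marginal distributions. If the clusters are disjoint, $X$ and $Y$ have no common ancestor in the cut network and are conditionally independent. Hence

$$P(X=1,Y=y)=(1-\rho^*)P(X=1)P(Y=y)+\Pr(X=1,\,Y=y,\,C\cap C'\ne\emptyset).\tag{6}$$

This proves the inequality.

For sharpness, let $X=1$ when its record is consistent with all serial numbers below $1/2$. Let $Y=1$ when its record is consistent with all serial numbers above $1/2$. Both events have positive probability. We show that the last term of (6) vanishes for $y=1$.

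Suppose the clusters meet, and let $W$ be their last common node in a topological order. We claim that $W$ is not a proper ancestor of any off gateway $V$ of $X$. If it were, then $W\in C$ would force $V\in\mathrm{An}(Y)$. The sets $\mathrm{An}(X)\setminus C$ and $\mathrm{An}(Y)\setminus C'$ are closed under taking ancestors and omit $W$, so they would also omit $V$. Then $V$ would be a later common node, a contradiction.

The same argument applies to gateways of $Y$. By Lemma 4, if $X=Y=1$, then almost surely both records contain the record of $W$. Its serial number cannot lie both below and above $1/2$. ∎

## Appendix S4. Proofs of Propositions 1 and 2

**Proposition 1.** By (4), we can generate the model using independent randomness at each node, consisting of its switch and the noise for its value. Explore backward from $X$ through on nodes. This reveals the randomness of a set $S$ and determines $X$.

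Resample the randomness in $S$, and let $Y'$ be the resulting outcome. Given the exploration, the new configuration has the original product distribution. So $Y'$ is independent of $X$ and distributed as $Y$. Moreover, $Y'=Y$ unless the backward exploration from $Y$ meets $S$, which has probability $\rho_0$. Thus $|E[XY]-E[X]E[Y]|=|E[X(Y-Y')]|\le\rho_0$. ∎

**Proposition 2.** Counting the independent sets of a bipartite graph is #P-complete.¹⁹ Take such a graph with $n$ vertices, none of them isolated. Create $V_i\to R$ for each left vertex, $W_j\to Y$ for each right vertex, and $V_i\leftarrow U_{ij}\to W_j$ for each edge. Set $p_R=p_Y=1$ and all other fractions to $1/2$.

Each $V_i$ is a gateway of $R$, and no $W_j$ is an ancestor of $R$. Rule C2 holds exactly when the on vertices form an independent set. The number of independent sets is therefore $2^n(1-\rho_2)$, and Theorem 1 completes the reduction. ∎
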